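# The Price of a Finite Sensing Range for Vehicles Confined to a Circular Perimeter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is lost to limited sensing in the boundary guarding problem of Bajaj and Bopardikar, for unit-speed vehicles confined to the perimeter. Targets appear uniformly at radius $D$ with Poisson rate $\lambda$ and move inward with speed $v$ to a perimeter of radius $\rho$. Let $L=\sqrt{\pi\lambda\rho}$ and $\tau=\frac{D-\rho}{v}\sqrt{\lambda/(4\pi\rho)}$, and suppose that both exceed an absolute constant. For one vehicle, the relative loss of the best causal policy against the best non-causal one is of order $\tau^{-2/3}\exp(-\Theta(\tau/L^{3/2}))$. For fixed $D,\rho,v$ and $\lambda\to\infty$, the optimal causal capture fraction is $L^{-1}(1-(\kappa+o(1))\tau^{-2/3})$, where $\kappa>0$ is defined by a control problem on the directed landscape. For $2L(1+\epsilon)$ vehicles with $|\epsilon|$ small, we find the optimal escape fraction up to constants in the prefactor and exponent. When $\epsilon\ge0$ and $\tau\le L^{2/3}$, it is of order $\tau^{-2}\exp(-\Theta(\epsilon\tau))$.

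## I. Introduction

In dynamic vehicle routing (DVR), a vehicle must commit to a route before all of the demand is known. Boundary guarding makes this limitation concrete. A target becomes known when it enters the sensing range, and it must be intercepted by the time it reaches a perimeter. A designer who protects a runway or a border can buy a longer sensing range or more vehicles, and needs to know what each is worth. This requires limits that hold for every causal policy, together with policies that meet them. This paper provides both.

### A. Related Work

The DVR literature is surveyed in [3]. Smith, Bopardikar and Bullo [2] introduced boundary guarding and compared a longest-path policy with its non-causal version. Bajaj and Bopardikar [1] formulated the radially incoming targets (RIT) problem. For a vehicle on the perimeter, they bounded the relative loss of their Look Ahead policy by $v\pi\rho/(D-\rho)=L/(2\tau)$. This bound does not improve with $\lambda$, and it leaves open how much loss is unavoidable.

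The closest other work is by Ma and Karaman [4]. They connected reward collection to last passage percolation and showed that replanning over a limited range is nearly optimal for light-tailed rewards. Section IV-A is a quantitative form of their observation. Teams of defenders are studied in [5]–[7], and the experiments in [7] suggest that short horizons suffice. The value of look-ahead has been quantified for queues [8], [9], and online increasing subsequences go back to [10]. We know of no earlier matching bounds on the value of look-ahead in boundary guarding or planar last passage percolation.

We use known estimates for longest increasing subsequences [11]–[18] and adapt several techniques. Chaining and the comparison of boxes with points follow [19]. The use of the negative Tracy–Widom mean with the van den Berg–Kesten inequality follows [20]. Coalescence on a cylinder was developed for exponential weights in [21], and covering-space couplings appear in [24]. Our team policy builds on Greene–Kleitman duality [25], [26] and patience sorting [27].

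### B. Contributions

All vehicles in this paper move on the perimeter, as in Section IV-B of [1]. Let $\mathbb F_k(\tau)$ be the optimal causal capture fraction of $k$ such vehicles, and $\mathbb F_k(\infty)$ the non-causal optimum. We write $c,C$ for positive absolute constants that may change between occurrences. Assume $L,\tau\ge C$.

First, for one vehicle we prove (Theorem IV.1)
$$c\,\tau^{-2/3}e^{-C\tau/L^{3/2}}\le 1-\frac{\mathbb F_1(\tau)}{\mathbb F_1(\infty)}\le C\,\tau^{-2/3}e^{-c\tau/L^{3/2}}.$$

Second, for fixed $D,\rho,v$ and $\lambda\to\infty$, we prove (Theorem IV.2)
$$\mathbb F_1(\tau)=\frac1{\sqrt{\pi\lambda\rho}}\left[1-(\kappa+o(1))\left(\frac{4\pi\rho v^2}{\lambda(D-\rho)^2}\right)^{1/3}\right]$$
with an absolute constant $0<\kappa\le0.381$.

Third, for $k=2L(1+\epsilon)$ with $|\epsilon|\le c$, we give matching bounds on $1-\mathbb F_k(\tau)$, up to constants in the prefactor and exponent (Theorem V.1). In particular, the critical team of $\lceil 2L\rceil$ vehicles has optimal escape fraction of order $\min(\tau,L^{2/3})^{-2}$.

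### C. Organization

Section II sets up the model and the path estimates. Section III proves the policy-independent bounds. Sections IV and V give matching policies for one vehicle and for a team. Section VI lists what remains open.

## II. Problem Formulation and Preliminaries

### A. Mathematical Modeling and Problem Statement

Targets are generated at rate $\lambda$ by a Poisson process, uniformly on the circle of radius $D$. They move radially inward with speed $v>0$. Each of $k$ vehicles moves along the circle of radius $\rho$ with speed at most one. A target is captured if a vehicle is at its point of arrival when it arrives. Otherwise it escapes.

Identify a target with the place and time $(x,t)$ of its arrival, both measured in units of $\sqrt{4\pi\rho/\lambda}$. The targets then form a Poisson process of intensity $2$ on the cylinder $(\mathbb R/L\mathbb Z)\times\mathbb R$, and each is seen $\tau$ time units in advance. Start-up effects and initial positions do not affect long-run averages.

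Let $\mathcal F_t$ be generated by the targets arriving up to time $t$ and by independent auxiliary randomness.

*Causal policy:* The positions at time $t$ are $\mathcal F_{t+\tau}$-measurable. Memory and randomization are allowed.

*Non-causal policy:* The same with $\tau=\infty$.

*Problem statement:* Determine $\mathbb F_k(\tau)$, the supremum over policies of
$$\limsup_{t\to\infty}\mathbb E\left[\frac{n_{\rm capt}(t)}{n_{\rm capt}(t)+n_{\rm esc}(t)}\right]=\limsup_{t\to\infty}\frac{\mathbb E\,n_{\rm capt}(t)}{2Lt}.$$
Here $n_{\rm capt}$ and $n_{\rm esc}$ count captures and escapes, and the equality follows from the law of large numbers. We write $g(\tau)=2L\,\mathbb F_1(\tau)$ for the optimal capture rate of one vehicle. It is nondecreasing in $\tau$. We also write $S=L^{3/2}$ and $u_\pm=\max(\pm u,0)$.

### B. Preliminary Results

#### 1) Longest paths in the plane

A *path* is the graph of a 1-Lipschitz function of time. Let $G(p,q)$ be the largest number of targets on a path from $p$ to $q$, not counting $p$. It is $-\infty$ if there is no such path. Put
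$$G_r=G((0,0),(0,r)),\qquad M_t=\max_xG((0,0),(x,t)).$$

We first work in the plane, with intensity $2$. If $q-p=(d,t)$ with $|d|\le t$, an area-preserving Lorentz map shows that $G(p,q)$ has the law of $G_r$, where $r=\sqrt{t^2-d^2}$. Note that $2t-2d^2/t\le 2r\le 2t-d^2/t$.

**Lemma II.1 (Known estimates).**

(i) The variable $r^{-1/3}(G_r-2r)$ converges in law to the GUE Tracy–Widom distribution, which has full support and mean $-1.77\ldots$ [11]. The variable $t^{-1/3}(M_t-2t)$ converges in law to $2^{-2/3}$ times a GOE Tracy–Widom variable. This limit has mean $-0.760\ldots$ [12], [13].

(ii) For $r,u>0$, we have $\mathbb P[G_r\le2r-ur^{1/3}]\le Ce^{-cu}$. The probability that some optimal path for $G_r$ leaves $\{|x|\le ur^{2/3}\}$ is also at most $Ce^{-cu}$ [14, Theorems 2.2 and 2.6].

(iii) For $\vartheta\ge0$, we have $\log\mathbb Ee^{\vartheta G_r}\le4r\sinh(\vartheta/2)$.

(iv) Along any sequence $s\to\infty$, the function
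$$s^{-1/3}\big[G((xs^{2/3},0),(ys^{2/3},s))-2s\big]$$
can be coupled with the Airy sheet $\mathcal S(x,y)$ so that the expected uniform distance on each compact set tends to zero [16, Theorem 1.7 and (1.8)].

Part (iii) is the Legendre dual of Seppäläinen's upper-tail rate function $2x\,\mathrm{arccosh}(x/2)-2\sqrt{x^2-4}$ [15]. It holds for every $r$ by superadditivity.

**Lemma II.2 (Exponential moment).** *If $q-p=(d,t)$, $t\ge1$, $|d|\le t$ and $0\le\vartheta\le1$, then*
$$\log\mathbb Ee^{\vartheta(G(p,q)-2t)}\le\vartheta\Big(C-ct^{1/3}-\frac{d^2}{2t}\Big)+C\vartheta^3t.$$

*Proof.* Let $X=r^{-1/3}(G_r-2r)$. By (iii), $\log\mathbb Ee^{\theta X}\le\theta^3$ for $0\le\theta\le r^{1/3}$. With (ii), this gives $\mathbb Ee^{c|X|}\le C$ for $r\ge1$. So $\mathbb EX\to-1.77\ldots$, and Taylor expansion gives $\log\mathbb Ee^{\theta X}\le-\theta$ for $r\ge C$ and $\theta\le c$. Combining the two ranges of $\theta$ yields, for all $r\ge0$,
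$$\log\mathbb Ee^{\vartheta(G_r-2r)}\le\vartheta(C-r^{1/3})+C\vartheta^3r.$$
Finally, $2r-2t-r^{1/3}\le-d^2/(2t)-ct^{1/3}$, as one checks separately for $|d|\le t/2$ and $|d|>t/2$. ∎

We use the Harris inequality, which says that increasing functions of a Poisson process are positively correlated [23]. We also need a form of the van den Berg–Kesten inequality [22].

**Lemma II.3 (Disjoint use of targets).** *Let $\Pi,\Pi_1,\dots,\Pi_j$ be i.i.d. Poisson processes on a bounded region. Let $f\ge0$ be increasing in each of $j$ point sets. Then*
$$\mathbb E\max f(A_1,\dots,A_j)\le\mathbb Ef(\Pi_1,\dots,\Pi_j),$$
*where the maximum is over disjoint subsets of $\Pi$. In particular, increasing events $E,E'$ occur on disjoint sets of targets with probability at most $\mathbb P[E]\mathbb P[E']$.*

*Proof.* By truncation, assume that $f$ is bounded. Give each argument private points with $u$ times the intensity, and add a shared pool with $1-u$ times the intensity. Let $\Phi$ be the maximum of $f$ over allocations of the pool.

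Suppose that a private point at $p$ for argument $i$ raises $\Phi$ by $D_i\ge0$. Then a shared point at $p$ raises it by $\max_iD_i$. By the perturbation formula [23, Chapter 19], $\frac{d}{du}\mathbb E\Phi$ is the integral over $p$ of $\mathbb E[\sum_iD_i-\max_iD_i]\ge0$. Compare $u=0$ with $u=1$. ∎

#### 2) Paths in tubes and between boxes

If $q-p=(d,t)$, let $G^\circ(p,q)$ be the optimum over paths within horizontal distance $t^{2/3}/2$ of the segment $pq$. This *tube* embeds in the cylinder when $t\le S$.

**Lemma II.4 (Tubes).** *Let $t\ge1$.*

(a) *If $|d|\le t/2$, then $\|(2t-2d^2/t-G^\circ)_+\|_{12}\le Ct^{1/3}$.*

(b) *If $d=0$ and $1\le u\le ct^{2/3}$, then $\mathbb P[G^\circ\ge2t+ut^{1/3}]\ge e^{-Cu^{3/2}}$.*

*Proof.* (a) The Lorentz map sends the strip $|x|\le r^{2/3}/2$ into the tube, so we may take $d=0$. A deficit of $ut^{1/3}$ is possible only if $u\le2t^{2/3}$. For such $u\ge1$, split the segment into $n=\lceil u^{3/4}\rceil$ equal parts and join their optimal paths. By Lemma II.1(ii), the result leaves the tube or has deficit above $ut^{1/3}$ with probability at most
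$$Cn\big(e^{-cn^{2/3}}+e^{-cun^{-2/3}}\big)\le Ce^{-c\sqrt u}.$$

(b) By Lemma II.1(i) and (ii), there is $A\ge1$ such that, for $r\ge C$, with probability at least $c$ an optimal path for $G_r$ has at least $2r+r^{1/3}$ targets and stays in $|x|\le Ar^{2/3}$. Require this on each of $\lceil(2Au)^{3/2}\rceil$ equal parts. ∎

**Lemma II.5 (Boxes).** *Let $s\ge8$, $w=s^{2/3}$ and $o=(0,-s)$.*

(a) *For $1\le R\le s^{1/3}/2$, let $Y$ be the infimum of $G(o,q)-2(t_q+s)$ over $q\in[0,Rw]\times[0,s]$. Then $\|Y_-\|_{12}\le CR^2s^{1/3}$. This also holds on the cylinder if $s\le S$.*

(b) *Let $I=[0,w]\times[0,s]$ and $J=I+(dw,ns)$ with $n\ge0$. Put $\Xi=s^{-1/3}\sup_{p\in I,q\in J}[G(p,q)-2(t_q-t_p)]$. For $0<\theta\le1$,*
$$\frac1\theta\log\mathbb Ee^{\theta\Xi}\le C-c(n+3)^{1/3}-\frac{d^2}{2(n+3)}+C\theta^2(n+3).$$

*Proof.* (a) Subdivide the box dyadically in both coordinates, and choose nested cells containing $q$. Let $q_j$ be the lower left corner of the level-$j$ cell, moved back in time by $s2^{-j}$. Then $q_0=o$, and $q$ is reachable from every $q_j$.

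There are at most $4^{j+1}$ possible segments $q_jq_{j+1}$. Each has duration in $[s2^{-j-1},s2^{-j}]$ and displacement at most $Rw2^{-j-1}$. By Lemma II.4(a), their largest deficit has $L^{12}$ norm at most
$$Cs^{1/3}\big(2^{j/6}2^{-j/3}+R^22^{-j}\big).$$
Sum over $j$, stopping at the first level with $s2^{-j}<2$. The remaining segment has deficit at most $8$.

(b) Put $o'=(dw,(n+2)s)$. Take $Y$ from (a) with $R=1$, and let $Y'$ be its time-reversed analogue from $J$ to $o'$. Concatenation gives
$$Y+s^{1/3}\Xi+Y'\le G(o,o')-2(n+3)s.$$
The three terms on the left are increasing in the targets. With $\vartheta=\theta s^{-1/3}$, the inequalities of Harris and Jensen give
$$e^{-C\theta}\,\mathbb Ee^{\theta\Xi}\le\mathbb Ee^{\vartheta(G(o,o')-2(n+3)s)}.$$
Apply Lemma II.2. ∎

#### 3) Paths on the perimeter

**Lemma II.6 (Unrolling).** *Let $I$ be a compact interval and $A$ a closed subset of the circle. The cylinder optimum from the image of $I$ at time $0$ to $A$ at time $t$ is stochastically dominated by the planar optimum from $I$ to the union of all lifts of $A$.*

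*Proof.* In the plane, let $h(p)$ be the largest number of targets strictly before $p$ on a path from $I\times\{0\}$ to $p$. For each point of the cylinder, select a lift maximizing $h$ by a fixed rule. Declare the point a target if its selected lift is one. The selection depends only on earlier targets. So the resulting process has compensator $2\,dx\,dt$ and is Poisson.

If $q$ is later than a cylinder target $p$ and reachable from it, then some lift of $q$ is reachable from the selected lift of $p$. Hence the selected value of $h$ rises by at least one after each target on a cylinder path. ∎

Summing Lemma II.5(b) over $d\in\mathbb Z$ bounds $\mathbb E\exp(t^{-1/3}(M_t-2t))$ uniformly. Lemmas II.1(i) and II.6 then give, on the cylinder,
$$\mathbb EM_t\le2t-\tfrac12t^{1/3}\quad(t\ge C),\qquad\text{and so}\qquad g(\infty)\le2.\tag{1}$$

Fix $C\le s\le S$ and put $w=s^{2/3}$. *Block* $j$ is the time interval $((j-1)s,js]$. Its *kernel* is
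$$K_j(x,y)=s^{-1/3}\big[G((x,(j-1)s),(y,js))-2s\big].$$
The kernels are i.i.d. The *value* of a path across a block is its target count, centered and scaled in the same way. Let $\delta(x,y)$ be the distance on the circle divided by $w$. Partition the circle into arcs with lengths in $[w/2,w]$.

**Lemma II.7 (Blocks).**

(a) *For each arc $I$ of the partition, $\sum_J\mathbb E\exp\sup_{I\times J}(K+\delta^2/10)\le C$, where $J$ runs over the partition.*

(b) *If $y$ is reachable from $x$ in time $s$, then $\mathbb EK(x,y)\ge-C-8\delta(x,y)^2$.*

(c) *For an arc $A$ of length $Rw$ with $1\le R\le s^{1/3}/4$, we have $\|\sup_{A\times A}K_-\|_2\le CR^2$.*

*Proof.* For (a), use Lemmas II.6 and II.5(b). A lift of $J$ at offset $dw$ contributes at most $C\exp(-d^2/6+(|d|+1)^2/10)$, which is summable. For (b), use Lemma II.4(a) if the distance is at most $s/2$, and $G\ge0$ otherwise. For (c), apply Lemma II.5(a) forward and backward from an endpoint of $A$ at mid-block, with $s/2$ in place of $s$. ∎

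Write $\operatorname{osc}$ for supremum minus infimum. For $s=S$, parts (a) and (c) give an absolute constant $U$ with
$$\mathbb E\operatorname{osc}K\le U/2,\qquad\mathbb P[\operatorname{osc}K\le U]\ge1/2.\tag{2}$$

An *$m$-strategy* is a sequence $x_0,x_1,\dots$ in which $x_j$ is reachable from $x_{j-1}$ in time $s$ and is $\mathcal F_{(j+m)s}$-measurable. Let $\Gamma_m(s)$ be the supremum over $m$-strategies of
$$\limsup_{N\to\infty}\frac1N\sum_{j\le N}\mathbb EK_j(x_{j-1},x_j).$$
A policy with look-ahead $ms$ induces an $m$-strategy. An $m$-strategy can be executed with look-ahead $(m+1)s$. Therefore
$$g(ms)\le2+s^{-2/3}\Gamma_m(s)\le g((m+1)s).\tag{3}$$
The constant sequence and (1) show that $-C\le\Gamma_m(s)\le0$.

## III. Policy-independent Upper Bounds

### A. One Vehicle with Short Look-ahead

By (1), a vehicle that starts at a point unrelated to the targets falls behind the rate $2$. We show that every good causal policy is always close to such a point.

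**Lemma III.1 (Restart).** *For $m,n\ge1$, there are an $m$-strategy and an independent random index $j_0\ge m$ such that $z=x_{j_0-m}$ and $y_i=x_{j_0+i}$ satisfy*
$$\mathbb E\sum_{i=1}^nK_{j_0+i}(y_{i-1},y_i)\ge n\Gamma_m(s)-1,$$
$$\mathbb E\,\delta(z,y_0)^2\le Cm^2,\qquad\mathbb E\max_{0\le i\le n}\delta(z,y_i)^2\le C(m+n)^2.$$
*The blocks after $j_0$ are independent of $z$.*

*Proof.* Take a strategy within $1/(2n)$ of optimal, and put $\delta_j=\delta(x_{j-1},x_j)$. Summing Lemma II.7(a) over all sequences of arcs gives
$$\mathbb E\exp\sum_{j\le N}\big[K_j(x_{j-1},x_j)+\delta_j^2/10\big]\le(2L/w)\,C^N.$$
Take $N$ large along a sequence that attains the limit superior. Jensen's inequality and $\Gamma_m\ge-C$ give $\sum_{j\le N}\mathbb E\delta_j^2\le CN$.

Let $j_0$ be uniform on $\{m,\dots,N-n\}$. The first claim follows by averaging, since boundary terms vanish as $N\to\infty$. The next two follow from the triangle inequality in $L^2$. Finally, given $j_0$, the point $z$ is $\mathcal F_{j_0s}$-measurable. ∎

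**Theorem III.1 (Short look-ahead bound).** *If $C\le\tau\le L^{3/2}$, then $g(\tau)\le2-c\tau^{-2/3}$.*

*Proof.* Apply Lemma III.1 with $s=\tau$ and $m=1$. Place a fresh independent block in front of blocks $j_0+1,\dots,j_0+n$, and cross it optimally from $z$ to $y_0$. By Lemma II.7(b), this crossing has expected value at least $-C$.

We now have a path from $z$ through $n+1$ Poisson blocks that are independent of $z$. By (1),
$$n\Gamma_1(\tau)-C\le-\tfrac12(n+1)^{1/3},$$
where $C$ does not depend on $n$. A large fixed $n$ gives $\Gamma_1(\tau)\le-c$. Apply (3). ∎

### B. One Vehicle with Long Look-ahead

Here we construct two distant routes that stay nearly tied until the end of the sensing horizon.

Let $\mu$ be a large integer constant, and take $L$ large in terms of $\mu$. Put $w=L/\mu$, $s=w^{3/2}$ and $P=\log^5\mu$. Let $c_1,c_2$ be antipodal points.

**Lemma III.2 (Two favorable routes).** *There are numbers $1\le a\le b\le P$, arcs $B_l\ni c_l$ of $\delta$-diameter at most $P$, and $p=p(\mu)>0$ such that a block has the following properties with probability at least $p$.*

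(i) *$K(c_1,c_1)\ge b+1$, $K(c_2,c_2)\ge a$, and $K\le b$ on $B_2^2$.*

(ii) *$|K|\le P$ on $B_1^2\cup B_2^2$.*

(iii) *$K\le a-\delta$ outside $B_1^2\cup B_2^2$.*

Such a block has *type 1*. Exchanging the indices defines *type 2*.

*Proof.* Let $\Xi=\sup(K+2\delta)$. By Lemma II.7(a), $\mathbb P[\Xi>u]\le C\mu e^{-u}$.

Let $H_1$ be the event that the tube from $c_1$ to $c_1$ contains a path of value at least $b+1$. Let $H_2$ be the corresponding event for $c_2$ and $a$. These events are independent, and Lemma II.4(b) bounds their probabilities $p_1,p_2$ from below. Choose successively $a=C\log\mu$, $b=Ca^{3/2}$ and $R=Cb^{3/2}$ so that
$$\mathbb P[\Xi>a]\le\tfrac18,\qquad\mathbb P[\Xi>b]\le\tfrac18p_2,\qquad\mathbb P[\Xi>R]\le\tfrac18p_1p_2.$$

Let $B_l$ have $\delta$-radius $2R$ about $c_l$. Since $R^2=o(P)$, Lemma II.7(c) shows that $K\ge-P$ on $B_1^2\cup B_2^2$ with probability at least $1/2$. By Harris, this holds together with $H_1\cap H_2$ with probability at least $p_1p_2/2$. Now exclude three events:

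- $\{\Xi>a\}$ and $H_1\cap H_2$ occur on disjoint sets of targets;
- $\{\Xi>b\}$ and $H_1$ occur on disjoint sets of targets;
- $\Xi>R$.

By Lemma II.3, probability at least $p_1p_2/8$ remains. Property (ii) holds on the remaining event.

Fix paths $\pi_l$ witnessing $H_l$, and an optimal path from $x$ to $y$. If the latter shares a target with $\pi_l$, exchange their tails there. With $\Sigma=\delta(x,c_l)+\delta(y,c_l)$, this gives
$$K(x,y)\le K(x,c_l)+K(c_l,y)\le2R-2\Sigma.$$
If $(x,y)\notin B_l^2$, then $\Sigma\ge2R$, and so $K(x,y)\le-\delta(x,y)$.

If the path shares no target with $\pi_1$, then $K(x,y)\le b$. If it shares none with either $\pi_l$, then $K(x,y)\le a-2\delta(x,y)$. These cases give (i) and (iii). ∎

**Theorem III.2 (Long look-ahead bound).** *For $L\ge C$ and all $\tau\ge0$,*
$$g(\infty)-g(\tau)\ge L^{-1}e^{-C(1+\tau/L^{3/2})}.$$

*Proof.* Fix a causal policy with trajectory $X$.

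*Step 1: Routes.* Consider consecutive blocks, each of type 1 or 2. A *route* is a sequence of positions at the block boundaries, and its value is the sum of the kernels along it. A step has *label* $l$ if both of its ends lie in $B_l$. An *$l$-route* has no step with the other label.

Let $W_l(i,j)$ be the best value of an $l$-route from $c_l$ at stage $i$ to $c_l$ at stage $j$. Put $W_l(j)=W_l(0,j)$. Every $l$-route from $x$ at stage $i$ to $y$ at stage $j$ has value at most
$$W_l(i,j)+5P-\delta(x,y).\tag{4}$$
To see this, replace the parts before the first and after the last labeled step by staying at $c_l$. By (i) and (iii), this gains at least $\delta(x,y)-P$. Moving the outer ends of those labeled steps to $c_l$ costs at most $4P$. If no step is labeled, replace the whole route.

Concatenation and (4) give
$$W_l(i,j)\le W_l(j)-W_l(i)\le W_l(i,j)+10P.$$

*Step 2: Keeping the tie.* Put $\Delta_j=W_1(j)-W_2(j)$. One block changes $\Delta$ by at most $11P$. Over a run of type 1 blocks, $W_1(i,j)\ge(b+1)(j-i)$ and $W_2(i,j)\le b(j-i)$. Hence, over such a run,
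$$\Delta_j-\Delta_i\ge j-i-10P.$$
The symmetric statement holds for type 2.

For the first $n=\lceil\tau/s\rceil$ blocks, require block $j+1$ to have type 1 if $\Delta_j\le0$, and type 2 otherwise. Then $|\Delta_j|\le21P$ for $j\le n$.

The position $z=X(0)$ is $\mathcal F_{ns}$-measurable. It is at $\delta$-distance at least $\mu/4$ from one of the two centers, say $c_1$. Require $\mu$ further blocks of type 1, and put $n'=n+\mu$. Then
$$\Delta_{n'}\ge\mu-31P,\qquad\Delta_j-\Delta_i\ge-52P\quad(0\le i\le j\le n').\tag{5}$$

*Step 3: The vehicle is on the wrong side.* Cut an arbitrary route at the start of each labeled step whose label differs from the previous label. Each piece is a 1-route or a 2-route. By (4) and (5), its value is at most the increment of $W_1$ over its stages, plus $57P$, minus the $\delta$-distance between its ends.

For every piece except the first and the last, that distance is at least $\mu/2-P\ge114P$. So any route from $x$ at stage $i$ to $y$ at stage $j$ has value at most
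$$W_1(j)-W_1(i)+114P-\delta(x,y)/2.$$

If the vehicle's route from $z$ visits $B_1$, split it there. Its value is then at most $W_1(n')+229P-\mu/8$. Otherwise it is a 2-route, and its value is at most $W_2(n')+5P\le W_1(n')+36P-\mu$. For large $\mu$, both bounds are below $W_1(n')-\mu/10$.

*Step 4: A non-causal improvement.* Require also that the two flanking intervals of length $S$ have kernels with oscillation at most $U$, as in (2). A non-causal vehicle can go from $X(-S)$ to $c_1$, follow the best 1-route, and rejoin $X$ at time $n's+S$. For large $\mu$, it gains at least
$$\frac{\mu}{10}s^{1/3}-2U\sqrt L=\Big(\frac{\sqrt\mu}{10}-2U\Big)\sqrt L\ge\sqrt L$$
targets.

Each required type is determined by the past. So all the requirements hold with probability at least $p^{n'}/4\ge e^{-C(1+\tau/S)}$. The construction occupies at most $\tau+3S$ time units. Repeating it on disjoint windows proves the claim. ∎

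### C. A Team of Vehicles

Lift the targets periodically to the plane. Write $p\lhd q$ if $x_q-x_p\ge|t_q-t_p|$. A *sideways path* is the graph of a 1-Lipschitz function of $x$. Almost surely, a lifted vehicle trajectory captures at most one target on any sideways path. After exchanging the axes, Lemmas II.4 and II.5 apply to sideways paths in regions of width at most $L$.

For $k=2L(1+\epsilon)$, define the *effective look-ahead*
$$\tau_*=\min\big\{\tau,\ \max(L^{2/3},L\sqrt{\epsilon_+})\big\}.$$

**Theorem III.3 (Team bound).** *If $L\ge C$, $C\le\tau\le\infty$ and $|\epsilon|\le c$, then*
$$1-\mathbb F_k(\tau)\ge c\big(\epsilon_-^2+\tau_*^{-2}e^{-C\epsilon_+\tau_*}\big).$$

*Proof.* Suppose first that $\tau=\tau_*$. Put $\eta=\epsilon_++1/\tau$ and $\ell=\tau/(3\sqrt\eta)$. Then
$$3\ell\le L,\qquad\ell^{2/3}\le\tau\le\ell/4,\qquad\ell^{1/3}+\tau^2/\ell\le C\eta\ell.$$
Choose the spatial origin uniformly at random. Join $(0,0)$, $(\ell,2\tau)$, $(2\ell,2\tau)$ and $(3\ell,0)$ by optimal sideways paths in their tubes. Let $Z_1,Z_2,Z_3$ be the three target counts.

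A trajectory that captures one of these targets lies in $[0,3\ell]$ at time $0$. Let $Y$ count the vehicles there, so that $\mathbb EY=6\ell(1+\epsilon)$. At least $(Z_1+Z_2+Z_3-Y)_+$ of these targets escape.

The middle tube lies after time $\tau$, so $Z_2$ is independent of $(Z_1,Z_3,Y)$. By Jensen's inequality and Lemma II.4, the expected number of escapes is at least
$$\mathbb E(Z_2-2\ell-C\eta\ell)_+\ge\eta\ell\,e^{-C\eta\tau}.$$
They occur in a randomly rotated rectangle of size $3\ell\times3\tau$. Repeating over disjoint time windows gives an escape fraction of at least
$$\frac{\eta}{18\tau}e^{-C\eta\tau}\ge c\tau^{-2}e^{-C\epsilon_+\tau}.$$

Suppose next that $\tau>\tau_*$. Use the sideways tube from $(0,0)$ to $(L,0)$, with optimum $Z$. The optimal path closes up around the circle, so each vehicle captures at most one of its targets. By Lemma II.4(b),
$$\mathbb E(Z-k)_+\ge cL^{1/3}e^{-C\epsilon_+^{3/2}L}.$$
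The tube contains $2L^{5/3}$ targets on average. Since $\tau_*=\max(L^{2/3},L\sqrt{\epsilon_+})$, this again gives the second term.

Finally, let $\epsilon<0$ and $\ell=A|\epsilon|^{-3/2}$, with $A$ a large constant. If $\ell>L$, then $\epsilon^2\le C\tau_*^{-2}$ and we are done. Otherwise use a randomly rotated tube from $(0,0)$ to $(\ell,0)$. It contains $2\ell^{5/3}$ targets on average, and the expected number of escapes is at least
$$2\ell-C\ell^{1/3}-2(1+\epsilon)\ell\ge|\epsilon|\ell.$$
The ratio is at least $c\epsilon^2$. ∎

## IV. Policies for a Single Vehicle

### A. Return-to-Post Policy

> **Algorithm 1: Return-to-Post policy**
> 1. Compute the longest path that returns to the current position after $\tau$ time units.
> 2. Follow it, and repeat.

Lemma II.4(a), monotonicity and (1) give
$$g(\tau)\ge2-C\tau^{-2/3}\quad(1\le\tau\le S),\qquad2-C/L\le g(\infty)\le2.\tag{6}$$

### B. Merge Policy

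Divide time into *epochs* of length $3S$. Let $H_j(x,y)$ be the optimal number of captures from $x$ to $y$ in epoch $j$. By (2), $\mathbb E\operatorname{osc}H_j\le C\sqrt L$.

Call epoch $j$ *merging* if $H_j(x,y)=\phi_j(x)+\psi_j(y)$ for some functions $\phi_j,\psi_j$. Targets beyond a merging epoch do not affect the best decisions before it.

**Lemma IV.1 (Merging epochs).** *For $L\ge C$, an epoch is merging with probability at least $c$.*

*Proof.* Split the epoch into three blocks of length $S$, and let $q(u)=\mathbb P[\sup K_2\ge u]$. By Lemmas II.4(b) and II.7(a),
$$e^{-Cu^{3/2}}\le q(u)\le Ce^{-u}\qquad(1\le u\le cL).$$
Choose an absolute $u_0\ge1$ with $q(u_0)\le1/4$, and put $u_i=u_0+2Ui$. If $q(u_{i+1})\le2q(u_i)^2$ for all $i<i_0$, then $q(u_{i_0})\le2^{-2^{i_0}}$. This is impossible for a large absolute $i_0$. So some $i<i_0$ has $q(u_{i+1})-q(u_i)^2\ge c$.

By Lemma II.3, with probability at least $c$ the middle block has a path of value at least $u_{i+1}$, but no two target-disjoint paths of value at least $u_i$. Independently, with probability at least $1/4$, both outer kernels have oscillation at most $U$.

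On these events, every optimal path across the epoch has middle value at least $u_{i+1}-2U=u_i$. Any two such paths therefore share a target. Exchanging their tails gives
$$H(x,y)+H(x',y')\le H(x,y')+H(x',y).$$
Exchanging $y$ and $y'$ gives the reverse inequality. Hence the epoch is merging. ∎

For consecutive merging epochs $i<i'$, choose $x_i^*,\dots,x_{i'-1}^*$ by a fixed rule to maximize
$$\psi_i(x_i)+\sum_{i<j<i'}H_j(x_{j-1},x_j)+\phi_{i'}(x_{i'-1}).$$
Before the first merging epoch, do the same from the initial position.

Over $n$ epochs, $x^*$ falls short of the non-causal optimum by at most the sum of $\operatorname{osc}H_j$ from the last merging epoch onward. This sum has expectation bounded in $n$. So $x^*$ attains $g(\infty)$.

> **Algorithm 2: Merge policy**, for $\tau\ge9S$ and $m=\lfloor\tau/(3S)\rfloor-1$
> 1. At the start of epoch $j$, inspect epochs $j+1,\dots,j+m$.
> 2. If one of them is merging, set $x_j=x_j^*$. Otherwise set $x_j=x_{j-1}$.
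> 3. Follow a longest path to $x_j$ during epoch $j$, and repeat.

**Theorem IV.1 (Price of causality for one vehicle).** *For a vehicle on the perimeter and $L,\tau\ge C$,*
$$c\,\tau^{-2/3}e^{-C\tau/L^{3/2}}\le1-\frac{\mathbb F_1(\tau)}{\mathbb F_1(\infty)}\le C\,\tau^{-2/3}e^{-c\tau/L^{3/2}}.$$

*Proof.* By (6), the middle quantity is comparable to $g(\infty)-g(\tau)$.

For $\tau\le9S$, the upper bound follows from (6) and monotonicity. For $\tau\ge9S$, use Algorithm 2. It matches $x^*$ in epoch $j$ unless none of the epochs $j+1,\dots,j+m-1$ is merging. That event is independent of $H_j$, and the loss on it is at most $\operatorname{osc}H_j$. Hence
$$g(\infty)-g(\tau)\le\frac{C\sqrt L\,(1-c)^{m-1}}{3S}\le C\tau^{-2/3}e^{-c\tau/S}.$$

For the lower bound, Theorem III.1 and (6) give $g(\infty)-g(\tau)\ge c\tau^{-2/3}-C/L$ when $\tau\le S$. This suffices for $\tau\le c_0S$, with $c_0$ a small constant. For $\tau>c_0S$ we have $L^{-1}\ge c\tau^{-2/3}$, and Theorem III.2 applies. ∎

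### C. High Arrival Rate of Targets

Let $\mathcal S_1,\mathcal S_2,\dots$ be independent Airy sheets, the unit time increments of the directed landscape [17]. Define $V_m(n,R)$ as the supremum of
$$\mathbb E\sum_{j\le n}\mathcal S_j(x_{j-1},x_j).$$
Here $x_0=0$, $|x_j|\le R$, and $x_j$ depends only on the first $\min(j+m,n)$ sheets and on independent randomness. Put
$$\gamma_m=\sup_{n,R}\frac{V_m(n,R)}n.$$

**Theorem IV.2 (Limit constant).** *The limit $\kappa=-\frac12\lim_{m\to\infty}m^{2/3}\gamma_m$ exists and lies in $(0,0.381]$. For a vehicle on the perimeter, if $\tau\to\infty$ with $\tau/L$ bounded, then*
$$\mathbb F_1(\tau)=\frac1L\Big(1-(\kappa+o(1))\tau^{-2/3}\Big).$$
*This includes the case of fixed $D,\rho,v$ and $\lambda\to\infty$.*

*Proof.* Fix $m\ge1$ and let $s\to\infty$ with $s\le L/4$. We first show that $\Gamma_m(s)\to\gamma_m$.

Define $V_m^s(n,R)$ like $V_m(n,R)$, with the kernels $K_j$ and the constraint $\delta(0,x_j)\le R$. For large $s$, paths between these points cannot wind around the circle within a block. So the restricted kernels are planar. Couple each with an Airy sheet by Lemma II.1(iv), independently across blocks. A strategy for either problem can be simulated in the other with auxiliary randomness. Hence $V_m^s(n,R)\to V_m(n,R)$.

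Repeating an $n$-step strategy from its endpoint gives $\Gamma_m(s)\ge V_m^s(n,R)/n$. Thus $\liminf\Gamma_m(s)\ge\gamma_m$.

For the converse, take $z,y_0,\dots,y_n$ from Lemma III.1. At the first step that would take this sequence farther than $R$ from $z$ in the distance $\delta$, freeze it at its previous value. This happens with probability at most $C(m+n)^2/R^2$.

To bound the cost of freezing, note two estimates for each block after $j_0$.

- By Lemma II.7(a), $\sup_{x,y}[K(x,y)-\delta(z,x)]$ has a bounded exponential moment. So the positive part of each original reward has $L^2$ norm at most $C(m+n)$.
- By Lemma II.7(c) on $O(R)$ arcs of length $w$, the negative part of each frozen reward has $L^2$ norm at most $C\sqrt R$.

By Cauchy–Schwarz, freezing costs at most $C_{m,n}R^{-1/2}$ in expectation.

Now prepend a fresh block for the first step, from $z$. By Lemma II.7(b), this costs at most $Cm^2$. After rotating $z$ to $0$, we have an admissible strategy with $n+1$ steps. The blocks outside these steps serve as auxiliary randomness. Therefore
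$$n\Gamma_m(s)\le V_m^s(n+1,R)+Cm^2+C_{m,n}R^{-1/2}.$$
Let $s$, then $R$, then $n$ tend to infinity. This gives $\limsup\Gamma_m(s)\le\gamma_m$.

Next apply (3) with $s=\tau/m$ and with $s=\tau/(m+1)$. For every large $m$, all limit points of $\tau^{2/3}(2-g(\tau))$ lie in
$$\big[m^{2/3}|\gamma_m|,\ (m+1)^{2/3}|\gamma_m|\big].$$
They also lie in $[c,C]$, by Theorem III.1 and (6). The ratio of the endpoints tends to one as $m\to\infty$. So $\tau^{2/3}(2-g(\tau))$ and $m^{2/3}|\gamma_m|$ converge to the same number $2\kappa>0$.

Finally, for $n=m+1$ all sheets are visible at once. The composition and scaling laws of [17] give
$$\sup_RV_m(n,R)=n^{1/3}\,\mathbb E\sup_y\mathcal S(0,y).$$
The last supremum has the law of $2^{-2/3}$ times a GOE Tracy–Widom variable [18]. Hence $2\kappa\le(m+1)^{2/3}|\gamma_m|\le0.761$. ∎

## V. A Policy for a Team of Vehicles

The team gives up a few targets in advance. They are chosen so that all remaining targets can be assigned using only local information. The following weighted form of Greene–Kleitman duality controls their number. Its proof follows Frank [26].

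**Lemma V.1 (Discarding).** *Let a finite partially ordered set carry integer weights $\alpha,\omega$. Define the overshoot of a nonempty chain $p_1<\dots<p_r$ as $\alpha(p_1)+r+\omega(p_r)$. Let $O\ge0$ be the largest total overshoot of a family of disjoint chains. Then one can delete at most $O$ elements so that no chain of positive overshoot remains.*

*Proof.* Split each element into an arc $p^-\to p^+$ with capacity one and profit one. Add a vertex $o$ and uncapacitated arcs $o\to p^-$, $p^+\to o$, and $p^+\to q^-$ for $p<q$. Give them profits $\alpha(p)$, $\omega(p)$ and $0$, respectively.

Integral circulations are families of disjoint chains. By total unimodularity, the largest profit of a circulation is $O$, and the dual has an integral optimum. This gives integers $z_p\ge0$ with $\sum_pz_p=O$ such that each chain's overshoot is at most the sum of its $z_p$. Delete the elements with $z_p>0$. ∎

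Put $\sigma=k/L=2+2\epsilon$. The policy has parameters $w,N,\beta$, chosen below, such that $s=w^{3/2}$ divides $L$.

Tile the plane with closed cells of width $s$ and duration $w$. For a cell $I$, let $Q(I)$ be the union of the cells
$$J=I+(ns,dw),\qquad0\le n\le N,\quad|d|\le N.$$
Call $J$ *outer* if $n=N$ or $|d|=N$. Its *quota* $b_{IJ}$ is $-2\beta\sqrt w$ if it is outer, and $\beta\sqrt w$ otherwise. The *excess* of a sideways path from $a$ to $a'$ is its target count minus $\sigma(x_{a'}-x_a)$.

For each pair $(I,J)$, consider the targets $p\in Q(I)$ with $a\lhd p\lhd a'$ for some $a\in I$ and $a'\in J$. Order them by $\lhd$, and set
$$\alpha(p)=\Big\lceil\sigma\max_{a\in I,\ a\lhd p}x_a\Big\rceil,\qquad\omega(p)=\Big\lceil-\sigma\min_{a'\in J,\ p\lhd a'}x_{a'}-b_{IJ}\Big\rceil.$$

> **Algorithm 3: Discard-and-Rank policy**
> 1. For each pair $(I,J)$, apply Lemma V.1 to the original targets by a fixed periodic rule. Discard every target deleted for some pair.
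> 2. Give each kept target $p$ the rank $\nu(p)=\max(\lfloor\sigma x_{p_1}\rfloor+r)$, over chains $p_1\lhd\dots\lhd p_r=p$ of distinct kept targets.
> 3. Vehicle $i\in\{1,\dots,k\}$ moves at full speed toward the earliest target of rank $i$ arriving within the next $\tau/2$ time units, and waits there. If there is none, it stays in place.

**Lemma V.2 (Kept targets are captured).** *Suppose that $\sigma,w\ge1$, $N\ge2$, $0<\beta\le N/24$ and $Nw\le\tau/12$. Then Algorithm 3 is causal and, after start-up, captures every kept target.*

*Proof.* Count only kept targets. Consider a sideways path in $Q(I)$ from $I$ to $J$. If it contains a target, its excess is at most $b_{IJ}$, because its chain has nonpositive overshoot. The same bound holds if it is empty, because reaching an outer cell takes horizontal length at least $(N-1)w\ge2\beta\sqrt w$.

Join a chain of kept targets by segments. Start in a cell $I$ containing its first target. Cut the path when it first touches an outer cell of $Q(I)$, and continue from that cell. Each completed piece has excess at most $-2\beta\sqrt w$. The last piece has excess at most $\beta\sqrt w$. So a chain of positive excess lies in a single $Q(I)$, and its excess is at most $\beta\sqrt w$.

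A chain ending at $p$ with excess $e$ has $\lfloor\sigma x_{p_1}\rfloor+r\le\sigma x_p+e$. The singleton chain gives more than $\sigma x_p$. Hence only chains of positive excess determine the rank, and
$$\sigma x_p<\nu(p)\le\sigma x_p+\beta\sqrt w.\tag{7}$$

These chains stay within time $(2N+1)w$ of $p$. Whether their targets are kept depends on a further $(2N+1)w$ time units. Since $(4N+2)w\le\tau/2$, the rank of $p$ is known by time $t_p-\tau/2$. The policy is therefore causal.

Shifting a target by $L$ adds $k$ to its rank. So every kept target has exactly one lift with rank in $\{1,\dots,k\}$. Two targets of equal rank are incomparable under $\lhd$, so a vehicle can travel from the earlier to the later. By (7), all targets of one rank lie in an interval shorter than $\tau/2$. A vehicle therefore arrives in time, whether it leaves from its previous capture or receives the full notice of $\tau/2$. ∎

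**Theorem V.1 (Escape fraction of a team).** *Let $k=2L(1+\epsilon)$ vehicles move on the perimeter, with $L\ge C$, $C\le\tau\le\infty$ and $|\epsilon|\le c$. With $\tau_*=\min\{\tau,\max(L^{2/3},L\sqrt{\epsilon_+})\}$,*
$$c\big(\epsilon_-^2+\tau_*^{-2}e^{-C\epsilon_+\tau_*}\big)\le1-\mathbb F_k(\tau)\le C\big(\epsilon_-^2+\tau_*^{-2}e^{-c\epsilon_+\tau_*}\big).$$

*Proof.* The lower bound is Theorem III.3. For the upper bound, monotonicity lets us assume $\tau=\tau_*$. Put $w_0=\min(\tau,1/|\epsilon|)$, so that $\tau\sqrt{w_0}\le L$.

Our parameters will satisfy $4\le w\le w_0$ and $Nw\le\tau/12$. Then $(N+1)s\le L/6$, so each $Q(I)$ embeds in the cylinder. We will also have a factor of two of freedom in $w$, which lets us make $L/s$ an integer.

Let $E_{IJ}$ be the largest excess of a sideways path in $Q(I)$ from $I$ to $J$, before discarding. The horizontal length of such a path is within $s$ of $ns$. Since $|\epsilon|w\le1$, Lemma II.5(b) gives, for $0<\theta\le1$,
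$$\frac1\theta\log\mathbb Ee^{\theta(E_{IJ}+2)/\sqrt w}\le C-c(n+3)^{1/3}-\frac{d^2}{2(n+3)}-2\epsilon wn+C\theta^2(n+3).\tag{8}$$
We choose the parameters so that the right side is always at most an absolute constant $C_1$, and is at most $C_1-3\beta$ for outer cells. We also arrange $\beta\ge2C_1$. Let $A$ be a large constant.

- *If $\epsilon\tau>A$*, take $w\in[1/(2\epsilon),1/\epsilon]$ and $N=\lfloor\epsilon\tau/12\rfloor$. Take $\theta$ to be a constant with $C\theta^2\le1/2$. The right side of (8) is at most $C_1-n/2-d^2/(2n+6)$. So $\beta=N/24$ works.
- *If $\epsilon\tau\le A$*, take $N$ to be a large constant, $w\in[w_0/(24N),w_0/(12N)]$ and $\theta=N^{-1/2}$. The last two terms of (8) are bounded independently of $N$. So $3\beta=\min(cN^{1/3},N/8)$ works.

Every chain for the pair $(I,J)$ has overshoot at most $E_{IJ}+2-b_{IJ}$. Let $O_j$ be the largest total overshoot of $j$ disjoint nonempty chains, or $-\infty$ if there are none. In both cases $\mathbb Ee^{\theta O_1/\sqrt w}\le e^{-\theta\beta/2}$. Lemma II.3 then gives
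$$\mathbb Ee^{\theta O_j/\sqrt w}\le e^{-j\theta\beta/2}.$$
By Lemma V.1 and $u_+\le e^{\theta u}/\theta$, the pair discards on average at most
$$\frac{\sqrt w}{\theta}\sum_{j\ge1}e^{-j\theta\beta/2}$$
targets.

There are $O(N^2)$ pairs per cell, and a cell contains $2w^{5/2}$ targets on average. By Lemma V.2,
$$1-\mathbb F_k(\tau)\le\frac{CN^2}{w^2\,\theta\,(e^{\theta\beta/2}-1)}.$$
In the first case this is at most $C\tau^{-2}N^4e^{-cN}\le C\tau^{-2}e^{-c\epsilon\tau}$. In the second it is at most $C(\tau^{-2}+\epsilon^2)$, which suffices because $\epsilon_+\tau\le A$. ∎

## VI. Conclusions and Future Work

We determined the cost of a finite sensing range in the RIT problem, for one vehicle on the perimeter and for perimeter teams near the critical size $2\sqrt{\pi\lambda\rho}$. For one vehicle, the relative loss decays as $\tau^{-2/3}$ until $\tau$ reaches $L^{3/2}$, and exponentially afterward. For the critical team, the escape fraction decays as $\tau^{-2}$ until $\tau$ reaches $L^{2/3}$. In that range, a small relative surplus $\epsilon$ of vehicles reduces it by a further factor $\exp(-\Theta(\epsilon\tau))$.

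We have not computed $\kappa$ or the constants in the exponents. The gap between causal and non-causal policies remains open for teams well below the critical size. The analysis also does not cover vehicles that leave the perimeter, for which the longest increasing subsequence estimates do not apply.
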